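# How Many Independent Generators Does It Take to Imitate a Population of Annotators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data can be synthesized by drawing the chosen response from one generator and the rejected response, independently, from another. We call such a pair of generators a *source*. Pukdee, Balcan and Ravikumar showed that one source expresses exactly the preferences of one Bradley–Terry (BT) annotator. We ask how many sources must be pooled to express the preferences of $k$ annotators. The answer is $2^k-1$, one for each nonempty coalition. This many always suffice, and for almost every population on at least $4^{k+1}$ responses no fewer do. The same holds for generic annotators who agree on the ranking and differ only in temperature. We then allow a small error $\varepsilon$, for annotators who score independent attributes. With bounded margins, the number of sources is $\min\{2^k,k\log(1/\varepsilon)\}$ up to logarithmic factors. With large margins, it grows polynomially in $1/\varepsilon$ and reaches $2^{k-2}$ already at $\varepsilon=2^{-O(k)}$.

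## 1 Introduction

A preference dataset is a sample of triplets

$$(x,y^+,y^-),$$

each recording a context, a chosen response and a rejected response. Pukdee, Balcan and Ravikumar (2026) study such data through its conditional preference distribution (CPRD), which gives the chance that $y$ wins when it meets $y'$. Their Theorem 4.4 links two ways of producing a CPRD. One is to show pairs to an annotator who follows the BT model. The other uses no annotator: it draws $y^+$ from a good generator and $y^-$ independently from a bad one. The two procedures produce the same family of CPRDs.

Each procedure has a natural extension. Labels may come from several annotators, and synthetic data may be pooled from several pairs of generators. One might expect $k$ annotators to correspond to about $k$ pairs, since the parameter counts are then comparable. But pooling one pair per annotator does not work in general. A pair of generators determines which responses meet as well as which one wins, so its weight in the pool changes from one comparison to the next. This leads us to ask:

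- Can finitely many pairs of generators reproduce a population exactly, however many responses there are?
- If so, what is the smallest number?
- How much is saved by tolerating an error, and how does this depend on the margin?

**Contributions.**

1. **Exact representation.** A population of $k$ annotators can be reproduced with $2^k-1$ sources. For generic scores on at least $4^{k+1}$ responses, this number is optimal (Theorem 4.3).

2. **Bounded margins.** For annotators who score independent attributes, and $\varepsilon$ polynomially small in $k$, we determine the cost of accuracy $\varepsilon$ up to logarithmic factors. It is $\min\{2^k,k\log(1/\varepsilon)\}$ (Theorem 5.2).

3. **Large margins.** When the same annotators are decisive, the cost is polynomial in $1/\varepsilon$ until it saturates at order $2^k$ (Theorem 5.3).

The lower bounds allow arbitrary generators and arbitrary positive comparison frequencies.

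## 2 Related Work

**Bradley–Terry and independence.** The BT model (Bradley and Terry, 1952) corresponds to quasi-symmetry of the table of wins (Fienberg and Larntz, 1976). The closest work to ours is that of Pukdee et al. (2026), whose equivalence theorem is the case $k=1$ of our question. We know of no earlier bounds for $k\ge2$. For a fixed table, the least number of independent components is its nonnegative rank (Cohen and Rothblum, 1993). Our quantity minimizes this rank over all tables with a given CPRD, which can change it drastically. A matrix of BT probabilities with distinct scores has full rank, yet one source reproduces it.

**Heterogeneous preferences.** Mixtures of logit models are classical (McFadden and Train, 2000), and their recovery has been studied by Chierichetti et al. (2018), among others. Siththaranjan et al. (2024) analyze BT learning under hidden context, and Chawla et al. (2026) fit BT mixtures to the preferences of language models. Tomlinson et al. (2021) show that a hidden variable which also affects the options offered can make aggregate choices look irrational. The identity of a source is a variable of this kind. Another line of work imposes low rank on the matrix of log odds (Chen and Joachims, 2016; Rajkumar et al., 2021). Here the low-rank object is the data distribution.

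**Rank lower bounds.** Quotients of matrices of low nonnegative rank describe communication protocols with postselection; see Göös et al. (2018). Combining rational functions over a common denominator is a standard device (Beigel et al., 1995), and our exact result says that it is optimal for averaging BT models. Recent work studies how sign-rank and support-rank behave under Boolean combinations (Göös et al., 2025; Bun and Juvekar, 2026). Preference directions alone cannot give our exact bound, since it holds even when they form a single linear order.

Our proofs use several known ideas. These are counting transcendence degrees (see Bürgisser et al., 1997), Newton polytopes of products (Ostrowski, 1975), and rescaling a factorization (Sinkhorn, 1967; Forster, 2002). The diagonal submatrix in Lemma C.3 is a robust form of the usual support-rank argument, as in Göös et al. (2025). The upper bound for bounded margins uses the familiar low-rank approximation of the Cauchy kernel (see Beckermann and Townsend, 2017).

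## 3 Setup

Generators and annotators may depend freely on the context, so we fix one context and omit it. The response space $\mathcal Y$ is either finite or a cube. On a cube, distributions are given by densities. We write $P(y,y')$ for the probability or density that $y$ is chosen and $y'$ is rejected.

**Definition 3.1 (CPRD; Pukdee et al., 2026).** The CPRD of $P$ is

$$\omega_P(y\succ y')=\frac{P(y,y')}{P(y,y')+P(y',y)}.$$

The denominator is proportional to the *comparison distribution*. We require it to be positive for all distinct $y,y'$, or almost all on a cube, so that the CPRD is defined.

**Definition 3.2 (Sources).** A *source* is a pair $(p_+,p_-)$ of distributions on $\mathcal Y$. A *pool of $R$ sources* is a distribution

$$P(y,y')=\sum_{z=1}^R\lambda_z\,p_+^z(y)\,p_-^z(y'),\qquad \lambda_z\ge0,\quad\sum_z\lambda_z=1 .$$

We write $\operatorname{src}(\omega)$ for the least $R$ such that some pool of $R$ sources has CPRD $\omega$.

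Thus a pool satisfies positive–negative conditional independence given a hidden variable with $R$ values.

**Definition 3.3 (Population).** A *population of $k$ annotators* has bounded scores $r_1,\dots,r_k:\mathcal Y\to\mathbb R$ and weights $\pi_t>0$ summing to one. With $\sigma(s)=1/(1+e^{-s})$, its CPRD is

$$\omega(y\succ y')=\sum_{t=1}^k\pi_t\,\sigma\big(r_t(y)-r_t(y')\big).$$

For finite $\mathcal Y$ and $0<\omega<1$, the theorem of Pukdee et al. says that $\operatorname{src}(\omega)=1$ exactly when $\omega$ is the CPRD of one annotator.

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

## 4 How many sources reproduce a population exactly?

We begin with a construction. For a coalition $S\subseteq[k]$, put $\pi(S)=\sum_{t\in S}\pi_t$ and $r_S=\sum_{t\in S}r_t$.

**Proposition 4.1 (Coalition construction).** *Every population of $k$ annotators has the same CPRD as the pool*

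$$P(y,y')\ \propto\sum_{\emptyset\ne S\subseteq[k]}\pi(S)\,e^{r_S(y)}\,e^{r_{[k]\setminus S}(y')} .$$

*In particular, $\operatorname{src}(\omega)\le2^k-1$.*

*Proof in Appendix A.*

In source $S$, the chosen response is tilted toward the tastes of the coalition, and the rejected response toward the tastes of everyone else. The construction looks wasteful, since it spends exponentially many generators on $k$ score functions. We show that for typical scores, no construction saves even one source.

**Definition 4.2 (Generic population).** A population on $m$ responses is *generic* if the $km$ numbers $e^{r_t(y)}$ are algebraically independent over $\mathbb Q(\pi_1,\dots,\pi_k)$.

**Theorem 4.3 (Exact number of sources).** *A generic population of $k$ annotators on $m\ge2$ responses satisfies*

$$\operatorname{src}(\omega)\ \ge\ \min\big\{2^k-1,\ \lfloor\sqrt m/2\rfloor\big\}.$$

*In particular, if $m\ge4^{k+1}$, then $\operatorname{src}(\omega)=2^k-1$.*

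*Proof in Appendix A.*

Exponentially many responses are needed for the last conclusion, since one source per row of the table gives $\operatorname{src}(\omega)\le m$.

The proof has two parts. First, a small pool that works on enough generic responses yields a polynomial identity in the scores. Second, that identity forces the pool to have at least as many terms as the coalition construction. Neither part uses nonnegativity, so allowing negative weights would not help.

Genericity does not require the annotators to disagree.

**Corollary 4.4 (Linear BT).** *Let $m\ge4^{k+1}$ and fix any weights. Let $r_t(y)=\langle\theta_t,\phi(y)\rangle$, where $\theta_1,\dots,\theta_k\in\mathbb R^d$ are linearly independent over $\mathbb Q$. Then $\operatorname{src}(\omega)=2^k-1$ for Lebesgue-almost every choice of features $(\phi(y))_{y\in\mathcal Y}$.*

*Proof in Appendix A.*

Taking the $\theta_t$ to be the standard basis of $\mathbb R^k$ covers almost every table of scores. Taking $d=1$ and $\theta_t>0$ gives annotators who share one ranking and differ only in temperature. Some condition on the $\theta_t$ is needed. If $\theta_t=t$, then coalitions with equal sums merge, and $k(k+1)/2$ sources suffice.

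In the opposite direction, no number of annotators can imitate two sources in general. On three responses, take

$$P(y,y')\propto\eta^{\,y-1}+\eta^{-1}\mathbf 1\{y=3,\ y'=1\}.$$

As $\eta\to0$, the probabilities of $1\succ2$, $2\succ3$ and $3\succ1$ all tend to one. In any population they sum to at most two, because BT probabilities are the pairwise marginals of a random ranking.

## 5 How many sources reproduce a population approximately?

To study approximation, we let each response have $k$ attributes and let each annotator care about one of them. As in the experiments of Pukdee et al., a scale factor $\beta$ controls the margin.

**Definition 5.1 (Approximate number of sources).** Let $\mathcal Y=[0,1]^k$, let the test distribution $Q$ be uniform, and put

$$\omega_\beta(y\succ y')=\frac1k\sum_{t=1}^k\sigma\big(\beta(y_t-y'_t)\big).$$

Let $R_k(\beta,\varepsilon)$ be the least number of sources in a pool $P$ satisfying

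$$\mathbb E_{y,y'\sim Q}\big[(\omega_P(y\succ y')-\omega_\beta(y\succ y'))^2\big]\le\varepsilon^2 ,$$

where $y$ and $y'$ are independent.

The error is an average, so a lower bound cannot rest on a few exceptional pairs.

**Theorem 5.2 (Bounded margins).** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $0<\varepsilon\le k^{-C_0}$, and put $\Psi=\min\{2^k,\ k\lceil\log(1/\varepsilon)\rceil\}$. Then*

$$\frac{c\,\Psi}{\log^3\Psi}\ \le\ R_k(1,\varepsilon)\ \le\ \Psi .$$

*Moreover, for each $k$, we have $R_k(1,\varepsilon)=2^k-1$ for all sufficiently small $\varepsilon>0$.*

*Proof in Appendices B and C.*

The term $k\log(1/\varepsilon)$ comes from approximating each annotator separately under a nearly uniform comparison distribution. The theorem says that no design improves on the better of this and the coalition construction by more than logarithmic factors.

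With bounded margins, the exponential cost therefore appears only at doubly exponentially small errors. With large margins it appears much sooner.

**Theorem 5.3 (Large margins).** *Let $k\ge2$, $0<\varepsilon<1$ and $\beta\ge\varepsilon^{-2}$. Then*

$$\min\Big\{2^{k-2},\ \frac{c}{k}\,\varepsilon^{-1/8}\Big\}\ \le\ R_k(\beta,\varepsilon)\ \le\ \min\big\{2^k-1,\ k+2\varepsilon^{-2}\big\}.$$

*Proof in Appendices B and D.*

The reason is that a decisive annotator's vote jumps when two responses pass each other in that annotator's attribute. After a suitable rescaling, a small pool can follow the jump only by making near ties rare. Avoiding near ties in all $k$ attributes confines generators to exponentially small parts of the response space.

**Summary.** The cost of imitating $k$ annotators has three regimes:

1. **Exact imitation** generically takes $2^k-1$ sources.
2. **Bounded margins** cost about $\log(1/\varepsilon)$ sources per annotator, until the total reaches order $2^k$.
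3. **Large margins** cost a power of $1/\varepsilon$, until the total reaches order $2^k$.

## 6 Discussion

The equivalence between BT annotators and independent generators extends to populations, but at an exponential cost. This matters when synthetic data is meant to represent several groups in fixed proportions. One source per group does not in general preserve those proportions across comparisons, and for a generic population no other pool of that size reproduces the CPRD.

Three quantitative gaps remain. The number of responses at which the generic cost reaches $2^k-1$ lies between $2^k-1$ and $4^{k+1}$. Theorem 5.2 loses a factor of $\log^3\Psi$. The exponents $1/8$ and $2$ in Theorem 5.3 do not match. In addition, our approximate lower bounds concern independent attributes. Correlated annotators may be much cheaper to approximate, even though Corollary 4.4 shows that they can be just as expensive to reproduce exactly.

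## A Proofs for Exact Representation

For $u,v\in\mathbb R^k$, write $u^S=\prod_{t\in S}u_t$ and define

$$D(u,v)=\prod_{t=1}^k(u_t+v_t),\qquad N(u,v)=\sum_{t=1}^k\pi_tu_t\prod_{s\ne t}(u_s+v_s)=\sum_{S\ne\emptyset}\pi(S)\,u^Sv^{[k]\setminus S}.$$

Then $N(u,v)+N(v,u)=D(u,v)$. On the hyperplane $v_t=-u_t$, the polynomial $N$ equals $\pi_tu_t\prod_{s\ne t}(u_s+v_s)$, which is not identically zero. Hence $N(u,v)$ is coprime to $D(u,v)$, and therefore also to $N(v,u)$.

**Proof of Proposition 4.1.** Put $h_y=(e^{r_1(y)},\dots,e^{r_k(y)})$. The population has CPRD $N(h_y,h_{y'})/D(h_y,h_{y'})$. The stated pool is proportional to $N(h_y,h_{y'})$, so it has the same CPRD. Each of its terms is a positive multiple of a product distribution. ∎

A polynomial has *rank at most $R$* if it is a sum of $R$ products $f(u)g(v)$ of polynomials. Equivalently, its matrix of coefficients has rank at most $R$.

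**Lemma A.1 (Multiples of $N$).** *Every nonzero polynomial multiple of $N$ has rank at least $2^k-1$.*

*Proof.* Let $G=NH=\sum G_{\alpha,\alpha'}u^\alpha v^{\alpha'}\ne0$. Give $u^\alpha v^{\alpha'}$ the grade $\alpha+\alpha'\in\mathbb N^k$, and order grades lexicographically. Every monomial of $N$ has grade $\mathbf 1=(1,\dots,1)$. The components of highest grade therefore satisfy $G^{\rm top}=NH^{\rm top}$.

Let $\kappa$ be the grade of $G^{\rm top}$, and let $\mathcal A=\{\alpha:G_{\alpha,\kappa-\alpha}\ne0\}$. The submatrix $(G_{\alpha,\kappa-\alpha'})_{\alpha,\alpha'\in\mathcal A}$ has nonzero diagonal. Its entries with $\alpha>\alpha'$ vanish, because their grade exceeds $\kappa$. So $G$ has rank at least $|\mathcal A|$.

The set $\mathcal A$ is the set of exponents in $N(u,\mathbf 1)H^{\rm top}(u,\mathbf 1)$. For each nonempty $S$, choose $w_S\in\mathbb R^k$ with rationally independent coordinates, positive on $S$ and negative elsewhere. Among the exponents of $N(u,\mathbf 1)$, the functional $\langle w_S,\cdot\rangle$ is uniquely maximized at $\mathbf 1_S$. Let $\alpha_S$ be its unique maximizer among the exponents of $H^{\rm top}(u,\mathbf 1)$. Then $\mathbf 1_S+\alpha_S\in\mathcal A$.

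These elements are distinct. Indeed, for $T\ne S$,

$$\langle w_S,\mathbf 1_S+\alpha_S\rangle>\langle w_S,\mathbf 1_T+\alpha_T\rangle .$$

Thus $|\mathcal A|\ge2^k-1$. ∎

**Proof of Theorem 4.3.** Suppose that a pool of $R<\lfloor\sqrt m/2\rfloor$ sources has CPRD $\omega$. Then $m\ge4R^2+2R+2$. We must show that $R\ge2^k-1$.

Write $\mathcal Y=[m]$ and $P(i,j)=\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb R^R$. Since $0<\omega<1$, we have $\langle a_i,b_j\rangle\ne0$ for $i\ne j$. Equality of the CPRDs gives

$$N(h_j,h_i)\langle a_i,b_j\rangle=N(h_i,h_j)\langle b_i,a_j\rangle. \tag{1}$$

This also holds trivially when $i=j$.

**Step 1: Keep only a few equations.** Define polynomial row vectors

$$w_i(v)=\big(-N(h_i,v)\,b_i,\ \ N(v,h_i)\,a_i\big)\in\mathbb R[v]^{2R}.$$

Equation (1) says that $w_i(h_j)$ annihilates $(a_j,b_j)$. Choose $I\subseteq[m]$ so that $(w_i)_{i\in I}$ is a basis for the span of all these vectors over $\mathbb R(v)$. Then $|I|\le2R$. Define the fields

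$$F_0=\mathbb Q(\pi,\ h_i:i\in I),\qquad F=F_0(a_i,b_i:i\in I).$$

The matrix with rows $(w_i)_{i\in I}$ has entries in $F[v]$ and a nonzero maximal minor $\Delta(v)$. Cramer's rule gives $2R-|I|$ vectors in $F[v]^{2R}$ that lie in its kernel. At any point where $\Delta\ne0$, their values span the kernel of the evaluated matrix. By the choice of $I$, these vectors are annihilated by $w_i(v)$ for *every* $i\in[m]$.

**Step 2: Find two responses that remain generic.** Call $i\notin I$ *free* if the coordinates of $h_i$ are algebraically independent over $F$. Let $B$ be the set of indices outside $I$ that are not free. Consider the transcendence degree of $F(h_i:i\in B)$ over $F_0$.

By genericity, it is at least $k|B|$. It is also at most $4R^2+(k-1)|B|$, since $F$ is generated over $F_0$ by at most $4R^2$ numbers and each index in $B$ adds at most $k-1$. Hence $|B|\le4R^2$. As $m\ge4R^2+2R+2$, there are two distinct free indices $i$ and $j$.

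**Step 3: Make the second argument a variable.** Since $j$ is free, $\Delta(h_j)\ne0$. So $(a_j,b_j)$ is a linear combination of the kernel vectors from Step 1, evaluated at $h_j$. Because $\langle a_i,b_j\rangle\ne0$, one of those vectors, say $(\tilde a(v),\tilde b(v))$, has $\langle a_i,\tilde b(v)\rangle\not\equiv0$. It satisfies

$$N(v,h_i)\langle a_i,\tilde b(v)\rangle=N(h_i,v)\langle b_i,\tilde a(v)\rangle. \tag{2}$$

**Step 4: Make the first argument a variable.** Compare coefficients of $v$ in (2), treating $(a_i,b_i)$ as unknown. This gives a homogeneous linear system over $F(h_i)$. Its real solution space has a basis with entries in $F(h_i)$. By Step 3, some basis vector $(p,q)$ has $\langle p,\tilde b(v)\rangle\not\equiv0$.

Since $i$ is free, $h_i\mapsto u$ defines an isomorphism $F(h_i)\to F(u)$ that fixes $F$. Apply it and clear denominators. We obtain polynomial vectors $p(u),q(u)$ such that $G(u,v)=\langle p(u),\tilde b(v)\rangle$ is nonzero and

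$$N(v,u)\,G(u,v)=N(u,v)\,\langle q(u),\tilde a(v)\rangle .$$

By coprimality, $N(u,v)$ divides $G$. Since $G$ has rank at most $R$, Lemma A.1 gives $R\ge2^k-1$. Proposition 4.1 supplies the matching upper bound. ∎

**Proof of Corollary 4.4.** Substitute $e^{\langle\theta_t,\phi(y)\rangle}$ into a nonzero polynomial in $km$ variables over $\mathbb Q(\pi)$. Rational independence of the $\theta_t$ makes distinct monomials into exponentials of distinct linear forms in the features. The result is a nonzero analytic function, whose zero set is null. There are countably many such polynomials, so almost every choice of features is generic. Apply Theorem 4.3. ∎

## B Approximate Constructions and Rescaling

A *kernel* is a measurable function of two responses. Expectations and the $L^2$ norm $\|\cdot\|$ refer to independent draws from the test distribution. A kernel has *rank at most $d$* if it is a sum of $d$ products $f(u)g(v)$. We use the Schmidt–Eckart–Young theorem: truncating the singular value decomposition gives a best $L^2$ approximation of given rank.

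**Proof of the upper bounds in Theorems 5.2 and 5.3.** The bound $2^k-1$ is Proposition 4.1.

For $\beta=1$, put $u=e^{y_t}$, $v=e^{y'_t}$ and $\xi(u)=(e-u)/(e+u)\in[0,1/2]$. Then

$$\frac{u}{u+v}=\frac{2eu}{(e+u)(e+v)}\sum_{i\ge0}\xi(u)^i\xi(v)^i .$$

Every term is a nonnegative product. Keeping the first $\lceil\log(1/\varepsilon)\rceil$ terms multiplies the sum by a factor in $[1-\varepsilon,1]$. Averaging over $t$ gives an unnormalized pool with $(1-\varepsilon)\omega_1\le P\le\omega_1$. For $\varepsilon\le1/2$, it follows that

$$|\omega_P-\omega_1|\le\frac{\omega_1(1-\omega_1)\,\varepsilon}{1-\varepsilon}\le\varepsilon .$$

For arbitrary $\beta$, divide $[0,1]$ into $M$ equal intervals. Let $P$ be $\omega_\beta$ with every coordinate rounded to the midpoint of its interval. This is a sum of $kM$ nonnegative products, and $P(y,y')+P(y',y)=1$.

The difference $s=y_t-y'_t$ has density at most one. So the mean squared rounding error of annotator $t$ is at most

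$$\int_{\mathbb R}\big[\sigma(\beta(s+1/M))-\sigma(\beta(s-1/M))\big]\,ds=2/M .$$

These $k$ errors are independent, and have mean zero by antisymmetry. Hence $\|\omega_P-\omega_\beta\|^2\le2/(kM)$. Take $M=\lceil2/(k\varepsilon^2)\rceil$. ∎

For the lower bounds, the difficulty is that a pool may put almost all its mass on a few pairs. The following lemma removes this problem.

**Lemma B.1 (Rescaling).** *Suppose $R$ sources approximate $\omega_\beta$ with error at most $\varepsilon>0$, and let $n=2R$. There are nonnegative functions $p_z,q_z$, for $z\in[n]$, with $\sum_zp_z=\sum_zq_z=1$ and $\mathbb Ep_z=1/n$, such that*

$$W(u,v)=\sum_{z\le n}p_z(u)q_z(v),\qquad U(u,v)=k\sum_{z\le R}p_z(u)q_z(v)$$

*satisfy $0\le W\le1$, $\mathbb EW=1/n$ and $\|U-k\omega_\beta W\|\le2k\varepsilon$.*

*Proof.* Write $P(u,v)=\sum_{z\le R}f_z(u)g_z(v)$. Clip all factors to $[\tau,1/\tau]$. By dominated convergence, the resulting CPRD has error at most $2\varepsilon$ when $\tau>0$ is small. Set $f_{R+z}=g_z$ and $g_{R+z}=f_z$, so that the denominator of this CPRD is $\sum_{z\le n}f_z(u)g_z(v)$.

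The function $\zeta\mapsto\mathbb E\log\sum_ze^{\zeta_z}f_z$ is at least $\max_z\zeta_z+\log\tau$. It therefore has a minimizer on the hyperplane $\sum_z\zeta_z=0$. At the minimizer, define

$$p_z=\frac{e^{\zeta_z}f_z}{\sum_{z'}e^{\zeta_{z'}}f_{z'}},\qquad q_z=\frac{e^{-\zeta_z}g_z}{\sum_{z'}e^{-\zeta_{z'}}g_{z'}} .$$

The partial derivatives there are the numbers $\mathbb Ep_z$. They are equal and sum to one, so $\mathbb Ep_z=1/n$ and $\mathbb EW=1/n$. Finally, $U/(kW)$ is the clipped CPRD and $W\le1$, which gives the error bound. ∎

## C Proof of the Lower Bound for Bounded Margins

Here $\beta=1$, and we use the coordinates $u_t=e^{y_t}$. With $\ell$ attributes, the test distribution becomes a measure $\mu$ on $\Omega_\ell=[1,e]^\ell$. Its density is at most one, so Lebesgue measure satisfies $|E|\ge\mu(E)$. Put

$$K_\ell=[-e,e]^\ell,\qquad s_\ell(u,v)=\sum_{t\le\ell}\frac{u_t}{u_t+v_t},\qquad D=\prod_{t\le\ell}(u_t+v_t),\qquad N=s_\ell D .$$

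Thus $s_k=k\omega_1$. Up to a constant factor, $N$ is the polynomial of Appendix A for $\ell$ equal weights. We write $|\cdot|$ also for the Euclidean norm.

We use the following form of the Remez inequality (Brudnyi and Ganzburg, 1973). If $K\subset\mathbb R^p$ is a convex body, $E\subseteq K$ has positive measure, and $f$ is a real polynomial of total degree at most $q$, then

$$\sup_K|f|\le\big(4p|K|/|E|\big)^q\sup_E|f| . \tag{3}$$

Pairing with unit vectors extends (3) to polynomials with values in a Hilbert space.

### C.1 From kernels to polynomials

The first lemma replaces the kernel vectors used in Appendix A.

**Lemma C.1.** *Let $T(v)$ be a linear map from $\mathbb R^p$ to a real Hilbert space, depending polynomially on $v\in\mathbb R^\ell$ with degree at most $\ell$. Let $E\subseteq K_\ell$ have positive measure, and let $\eta>0$. There is $v^*\in E$ such that, for every $b\in\mathbb R^p$, some polynomial vector $\tilde b$ of degree at most $2p\ell$ satisfies*

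$$|\tilde b(v^*)-b|\le\frac{\|T(v^*)b\|}{\eta},\qquad \sup_{v\in K_\ell}\|T(v)\tilde b(v)\|\le\Big(\frac{4\ell|K_\ell|}{|E|}\Big)^{2p\ell}\eta\,|b| .$$

*Proof.* Let $M(v)=I+\eta^{-2}T(v)^*T(v)$. Choose $v^*\in E$ with $\det M(v^*)\ge\frac12\sup_E\det M$, and put

$$\tilde b(v)=\frac{\operatorname{adj}M(v)\,b}{\det M(v^*)}=\frac{\det M(v)}{\det M(v^*)}\,M(v)^{-1}b .$$

Both $\tilde b$ and $T\tilde b$ have degree at most $2p\ell$. Since $\tau/(1+\tau^2/\eta^2)\le\eta/2$ for every singular value $\tau$ of $T$, the operator norm of $TM^{-1}$ is at most $\eta/2$. Hence $\|T\tilde b\|\le\eta|b|$ on $E$, and (3) gives the second bound. The first follows from $b-M^{-1}b=\eta^{-2}(TM^{-1})^*Tb$, evaluated at $v^*$. ∎

The next two lemmas share a hypothesis, with integers $d\ge d'\ge1$ and numbers $\gamma,\delta>0$.

> **(H)** $W$ is a kernel on $\Omega_\ell^2$ with $|W|\le1$ and $\|W\|\ge\gamma$. It is within $\delta$ of a kernel of rank at most $d$, and $s_\ell W$ is within $\delta$ of a kernel of rank at most $d'$.

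Write $\Gamma=2^\ell d/\gamma\ge2$.

**Lemma C.2.** *Assume (H) and $\delta\le\gamma^2/12$. There are polynomials $\widetilde W,\widetilde U$ of degree at most $8d\ell$, with ranks at most $d,d'$ respectively, such that*

$$\sup_{K_\ell^2}|\widetilde W|\ge\gamma/16,\qquad \sup_{K_\ell^2}|D\widetilde U-N\widetilde W|\le\Gamma^{Cd\ell}\delta .$$

*Proof.* **Step 1: Choose a good set of pairs.** Write the truncated singular value decompositions of $W$ and $s_\ell W$ as

$$W_1=\langle a^1(u),b^1(v)\rangle,\qquad U_1=\langle a^2(u),b^2(v)\rangle,$$

with the singular values absorbed into $b^1,b^2$. The vectors $a=(a^1,a^2)$ and $b=(b^1,b^2)$ have dimension at most $2d$. They satisfy $\mathbb E|a|^2\le2d$ and $\mathbb E|b|^2\le1+\ell^2$. Define

$$\rho_{u,v}(a,b)=D(u,v)\langle a^2,b^2\rangle-N(u,v)\langle a^1,b^1\rangle,\qquad T(v)b=\rho_{\,\cdot\,,v}(a(\cdot),b)\in L^2(\mu).$$

The kernel $\rho_{u,v}(a(u),b(v))=D(U_1-s_\ell W_1)$ has norm at most $(2e)^\ell(\ell+1)\delta$.

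We have $|W|\ge\gamma/2$ with probability at least $3\gamma^2/4$, and $|W-W_1|>\gamma/4$ with probability at most $\gamma^2/9$. By Markov's inequality, for a suitable $A=\Gamma^C$ there is a set $E\subseteq\Omega_\ell^2$ of probability at least $\gamma^2/2$ on which

$$|W_1(u,v)|\ge\gamma/4,\qquad |a(u)|,|b(v)|\le A,\qquad \|T(v)b(v)\|\le A\delta .$$

Let $E^v=\{u:(u,v)\in E\}$ and $E_2=\{v:\mu(E^v)\ge\gamma^2/4\}$. Then $\mu(E_2)\ge\gamma^2/4$.

**Step 2: Replace $b$.** Apply Lemma C.1 to $T$ and $E_2$, with $\eta=8A^2\delta/\gamma$ and the vector $b(v^*)$. We obtain

$$|\tilde b(v^*)-b(v^*)|\le\frac{\gamma}{8A},\qquad \sup_{K_\ell}\|T(v)\tilde b(v)\|\le\delta_1:=\Gamma^{Cd\ell}\delta .$$

In particular, $|\tilde b(v^*)|\le2A$, and $|\langle a^1(u),\tilde b^1(v^*)\rangle|\ge\gamma/8$ for every $u\in E^{v^*}$.

**Step 3: Replace $a$.** Define $T'(u)a=\rho_{u,\,\cdot\,}(a,\tilde b(\cdot))\in L^2(\mu)$. By Fubini's theorem, $\mathbb E\|T'(u)a(u)\|^2\le\delta_1^2$. So $\|T'(u)a(u)\|\le3\delta_1/\gamma$ on a set $E_1\subseteq E^{v^*}$ with $\mu(E_1)\ge\gamma^2/8$.

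Apply Lemma C.1 to $T'$ and $E_1$, with $\eta=96A\delta_1/\gamma^2$. This gives $u^*\in E_1$ and a polynomial vector $\tilde a$ such that

$$|\tilde a(u^*)-a(u^*)|\le\frac{\gamma}{32A},\qquad \sup_{K_\ell}\|T'(u)\tilde a(u)\|\le\Gamma^{Cd\ell}\delta .$$

Set $\widetilde W=\langle\tilde a^1(u),\tilde b^1(v)\rangle$ and $\widetilde U=\langle\tilde a^2(u),\tilde b^2(v)\rangle$. Their ranks and degrees are as claimed, and $|\widetilde W(u^*,v^*)|\ge\gamma/16$.

For each $u\in K_\ell$, the polynomial $v\mapsto(D\widetilde U-N\widetilde W)(u,v)$ has $L^2(\mu)$ norm at most $\Gamma^{Cd\ell}\delta$. It is bounded by twice this on a set of measure at least $3/4$. Inequality (3) extends the bound to $K_\ell$, with a larger $C$. ∎

**Lemma C.3.** *If (H) holds and $d<2^\ell$, then $\delta\ge\Gamma^{-Cd\ell}$.*

*Proof.* We may assume $\delta\le\gamma^2/12$, and take $\widetilde W,\widetilde U$ from Lemma C.2.

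Fix $t$, and parametrize the hyperplane $v_t=-u_t$ by the $2\ell-1$ coordinates other than $v_t$. On it, $D=0$ and $N=u_t\prod_{s\ne t}(u_s+v_s)$. When all the parameters lie in $[1,e]$, we have $N\ge1$ and hence $|\widetilde W|\le\Gamma^{Cd\ell}\delta$. Applying (3) within the hyperplane gives

$$|\widetilde W(u,v)|\le\Gamma^{Cd\ell}\delta\qquad\text{for all }u,v\in K_\ell\text{ with }v_t=-u_t\text{ for some }t. \tag{4}$$

Draw $\xi,\xi'$ independently and uniformly from $K_\ell$. For $S\subseteq[\ell]$, let $\xi^{(S)}$ agree with $\xi$ on $S$ and with $\xi'$ elsewhere. Consider the $2^\ell\times2^\ell$ matrix

$$X_{S,T}=\widetilde W\big(\xi^{(S)},\,-\xi^{([\ell]\setminus T)}\big).$$

If $S\ne T$, then (4) applies at any coordinate in their symmetric difference. If $S=T$, the argument of $\widetilde W$ is uniform on $K_\ell^2$. By (3) and $\sup|\widetilde W|\ge\gamma/16$, each diagonal entry then has absolute value at most $\frac{\gamma}{32}(8\ell2^\ell)^{-8d\ell}$ with probability less than $2^{-\ell}$. Some draw therefore has $|X_{S,S}|\ge\Gamma^{-Cd\ell}$ for all $S$.

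The matrix $X$ has rank at most $d<2^\ell$, so it cannot be strictly diagonally dominant. Hence $\Gamma^{-Cd\ell}\le2^\ell\,\Gamma^{Cd\ell}\delta$, which proves the claim. ∎

### C.2 Dividing the rank among groups of annotators

Lemma C.3 supplies the factor $\log(1/\varepsilon)$. To obtain the factor $k$, we show that some small group of annotators receives only its share of the total rank.

**Lemma C.4.** *Let $W,U,n$ be as in Lemma B.1 with $\beta=1$. For $1\le\ell\le k$, put $J=\lfloor k/\ell\rfloor$ and $d=\lfloor6n/J\rfloor$. There is a kernel $W'$ on $\Omega_\ell^2$ with $|W'|\le1$ and $\|W'\|\ge(\ell n)^{-C}$, such that both $W'$ and $s_\ell W'$ are within $12\sqrt n\,k^2\varepsilon$ of kernels of rank at most $5d$.*

*Proof.* **Step 1: Choose base pairs.** Select $J$ disjoint groups of $\ell$ coordinates. Given a base pair $(\bar u,\bar v)\in\Omega_k^2$ and a kernel $X$, let $X_{gg'}$ be its restriction in which only group $g$ of $u$ and group $g'$ of $v$ vary. All other coordinates are frozen at the base pair.

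Put $\mathcal E=U-s_kW$ and $\delta_0=4\sqrt n\,k^2\varepsilon$. For a random base pair,

$$\mathbb E\sum_{g,g'}\|\mathcal E_{gg'}\|^2=J^2\|\mathcal E\|^2\le\frac{\delta_0^2}{4n}.$$

Also, $W(\bar u,\bar v)\ge1/(2n)$ with probability at least $1/(2n)$. So with probability at least $1/(4n)$, the base pair satisfies

$$W(\bar u,\bar v)\ge\frac1{2n},\qquad \sum_{g,g'}\|\mathcal E_{gg'}\|^2\le\delta_0^2 . \tag{5}$$

**Step 2: Form a block-diagonal operator.** Fix a base pair satisfying (5), and define

$$\chi(u,v)=s_k(u,v)-s_k(u,\bar v)-s_k(\bar u,v)+s_k(\bar u,\bar v).$$

The kernel

$$\chi W+\mathcal E=U-\big(s_k(u,\bar v)-s_k(\bar u,\bar v)\big)W-s_k(\bar u,v)\,W$$

has rank at most $3n$. Coordinate $t$ contributes nothing to $\chi$ when $u_t=\bar u_t$ or $v_t=\bar v_t$. Thus $\chi_{gg'}=0$ for $g\ne g'$.

It follows that the block-diagonal operator with blocks $\chi_{gg}W_{gg}$ is within $\delta_0$, in Hilbert–Schmidt norm, of an operator of rank at most $3n$. Keep its $3n$ largest singular values. Fewer than $J/2$ blocks retain more than $d$ of them. So for at least half the groups $g$, the kernel $\chi_{gg}W_{gg}$ is within $\delta_0$ of rank $d$.

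Average over the base pairs and apply Fubini's theorem. We can then fix one group $g$, and the base coordinates outside it, so that the following holds for $V=W_{gg}$. There is a set $E\subseteq\Omega_\ell^2$ of probability at least $1/(8n)$ such that, for every $(\bar u,\bar v)\in E$,

- $V(\bar u,\bar v)\ge1/(2n)$, and
- $\chi_{\bar u,\bar v}V$ is within $\delta_0$ of a kernel of rank at most $d$.

Here $\chi_{\bar u,\bar v}$ is defined like $\chi$, with $s_\ell$ in place of $s_k$. The kernel $V$ does not depend on the base coordinates inside $g$.

**Step 3: Subtract two base pairs.** Some section of $E$ has probability at least $1/(8n)$. We can therefore choose $(\bar u,\bar v),(\bar u,\bar v')\in E$ with $|\bar v_1-\bar v'_1|\ge1/(16n)$. The difference

$$\psi=\chi_{\bar u,\bar v}-\chi_{\bar u,\bar v'}=s_\ell(u,\bar v')-s_\ell(u,\bar v)+s_\ell(\bar u,\bar v)-s_\ell(\bar u,\bar v')$$

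depends on $u$ alone, and $|\psi|\le2\ell$. The kernel $\psi V$ is within $2\delta_0$ of rank $2d$. Moreover,

$$s_\ell\,\psi V=\psi\cdot\chi_{\bar u,\bar v}V+\big(s_\ell(u,\bar v)-s_\ell(\bar u,\bar v)\big)\psi V+s_\ell(\bar u,v)\,\psi V .$$

Multiplying by a function of one argument does not increase rank, so this kernel is within $6\ell\delta_0$ of rank $5d$. Hence $W'=\psi V/(2\ell)$ satisfies $|W'|\le1$ and has the required approximations.

**Step 4: Bound $\|W'\|$ from below.** Fix $u_2,\dots,u_\ell$. Then $(u_1+\bar v_1)(u_1+\bar v'_1)\psi(u)$ is a polynomial in $u_1$ of degree at most two. At $u_1=-\bar v_1$, its absolute value is $\bar v_1|\bar v_1-\bar v'_1|\ge1/(16n)$.

By (3), for a small constant $c$, the set of $u_1\in[1,e]$ where $|\psi|\le cn^{-3}$ has measure less than $1/(16n)$. Thus $|W'|\ge cn^{-4}/\ell$ on a subset of $E$ of probability at least $1/(16n)$. Since $n\ge2$, this gives $\|W'\|\ge(\ell n)^{-C}$. ∎

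### C.3 Proof of Theorem 5.2

Let $R=R_k(1,\varepsilon)$, $n=2R$ and $L=\log(1/\varepsilon)$. Appendix B gives $R\le\Psi$. If $32n>2^k$, then $R>\Psi/64$ and the lower bound holds. Otherwise, apply Lemma C.4 with $\ell=\lceil\log_2(32n)\rceil\le k$.

If $d=0$, then $n<k$ and $(\ell n)^{-C}\le\|W'\|\le12\sqrt n\,k^2\varepsilon$. This contradicts $\varepsilon\le k^{-C_0}$ when $C_0$ is large. So $d\ge1$.

Since $5d\le30n<2^\ell$, Lemma C.3 applies to $W'$ with both ranks equal to $5d$. Here $\log\Gamma\le C\ell$, so

$$L\le C\log k+Cd\ell^2 .$$

For large $C_0$, the first term is at most $L/2$. Also, $J\ge k/(2\ell)$ gives $d\le12n\ell/k$. Therefore $R\ge ckL/\ell^3$. Since $\ell\le C\log\Psi$ and $2kL\ge\Psi$, the lower bound follows.

For the last assertion, suppose that some $R\le2^k-2$ suffices for every $\varepsilon>0$. Apply Lemma B.1 and then Lemma C.2, with

$$\ell=k,\qquad d=2R,\qquad d'=R,\qquad \gamma=\frac1{2R},\qquad \delta=2k\varepsilon .$$

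Divide $(\widetilde W,\widetilde U)$ by the larger of their sup norms on $K_k^2$, which is at least $\gamma/16$. The degrees are bounded, so a subsequence converges as $\varepsilon\to0$.

The limit is a nonzero pair with $D\widetilde U=N\widetilde W$, and $\widetilde U$ still has rank at most $R$. By coprimality, $\widetilde U$ is a nonzero multiple of $N$. This contradicts Lemma A.1. ∎

## D Proof of the Lower Bound for Large Margins

**Proof of Theorem 5.3.** We return to coordinates $u,v\in[0,1]^k$. Let $R=R_k(\beta,\varepsilon)$ and $n=2R$. It suffices to show that $\varepsilon\le c(kn)^{-8}$ implies $n\ge2^{k-1}$.

Take $p_z,q_z,W,U$ from Lemma B.1, and put $s(u,v)=\sum_t\mathbf 1\{u_t>v_t\}$. For each $t$,

$$\big\|\sigma(\beta(u_t-v_t))-\mathbf 1\{u_t>v_t\}\big\|^2\le\int_{\mathbb R}e^{-2\beta|w|}\,dw=\frac1\beta\le\varepsilon^2 .$$

Hence $\mathcal E=U-sW$ satisfies $\|\mathcal E\|\le3k\varepsilon$. Set

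$$\eta=\frac1{12k^2n^2},\qquad M=\frac{5n}{\eta}=60k^2n^3 .$$

Divide $[0,1]$ into equal consecutive intervals $I_1,\dots,I_M$, and write $I_{M+1}=I_1$.

**Step 1: Near ties carry little weight.** Fix $t$. Draw points $u^1,\dots,u^M$ that share uniformly random coordinates outside $t$, with $u^i_t$ uniform in $I_{i+1}$. Independently, draw $v^1,\dots,v^M$ in the same way, with $v^i_t$ uniform in $I_i$. Let $Z=\sum_{i,j}\mathcal E(u^i,v^j)^2$, so that $\mathbb EZ=M^2\|\mathcal E\|^2$.

On this grid, the annotators other than $t$ contribute a constant $s_0$ to $s$. Thus

$$X_{ij}:=W(u^i,v^j)\,\mathbf 1\{u^i_t>v^j_t\}=(U-s_0W)(u^i,v^j)-\mathcal E(u^i,v^j).$$

The kernel $U-s_0W$ is a linear combination of the $n$ products $p_zq_z$, so it has rank at most $n$.

Suppose that $W(u^i,v^i)\ge\eta$ for at least $4n$ indices $i<M$. Select $2n$ of them with the same parity. The corresponding principal submatrix of $X$ is triangular, with determinant at least $\eta^{2n}$. The squares of its $n$ largest singular values sum to at most $4n^2$, since its entries lie in $[0,1]$. The squares of the other $n$ sum to at most $Z$. The AM–GM inequality gives

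$$\eta^{4n}\le(4n)^n(Z/n)^n,\qquad\text{so}\qquad Z\ge\eta^4/4 .$$

By Markov's inequality, this has probability at most $36M^2k^2\varepsilon^2/\eta^4$. That is at most $\eta$ when $\varepsilon\le c(kn)^{-8}$ and $c$ is small. Therefore

$$\frac1M\sum_{i=1}^M\mathbb E\,W(u^i,v^i)\le\eta+\frac{4n}{M}+\eta\le3\eta . \tag{6}$$

**Step 2: Two factors are separated in every attribute.** Choose $z$ with $\mathbb Eq_z\ge1/n$, and use this same $z$ for all $t$. Let $\nu_+$ and $\nu_-$ be the probability distributions with densities proportional to $p_z$ and $q_z$. Put

$$f_i=\nu_+(u_t\in I_{i+1}),\qquad g_i=\nu_-(v_t\in I_i).$$

Since $W\ge p_zq_z$ and $u^i$ is independent of $v^i$, we have $\mathbb E\,W(u^i,v^i)\ge M^2f_ig_i/n^2$. By (6) and the Cauchy–Schwarz inequality,

$$\sum_i\min\{f_i,g_i\}\le\Big(M\sum_if_ig_i\Big)^{1/2}\le n\sqrt{3\eta}=\frac1{2k}.$$

Define

$$A_t=\bigcup_{i:\,f_i>g_i}I_{i+1},\qquad B_t=\bigcup_{i:\,f_i\le g_i}I_i .$$

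Then $|A_t|+|B_t|=1$, and both $\nu_+(u_t\notin A_t)$ and $\nu_-(v_t\notin B_t)$ are at most $1/(2k)$.

**Step 3: Compare volumes.** By a union bound, $\nu_+$ gives mass at least $1/2$ to $\prod_tA_t$, and $\nu_-$ gives mass at least $1/2$ to $\prod_tB_t$. Both distributions have density at most $n$. Hence

$$\frac1{4n^2}\le\prod_{t=1}^k|A_t|\,|B_t|\le4^{-k}.$$

Thus $n\ge2^{k-1}$, and so $R\ge2^{k-2}$. ∎
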